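\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lmma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\ket}[1]{|#1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\large\textbf{Sharp Depth--Repetition Trade-offs for Black-Box\\ Ground-State Estimation with Guiding States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase estimation turns a guiding state into an accurate ground-state estimate by means of long coherent evolutions. Variational and other hybrid algorithms try to do the same with many short circuits. We determine the cost of this exchange, including the constant in the exponent, when the Hamiltonian $0\le H\le I$ is a black box accessed through controlled forward and backward evolution. Let the guiding state be pure and within trace distance $\delta$ of the ground state, and let each circuit evolve for time at most $T$. Estimating the ground energy to error $\varepsilon$ takes $\exp[(\pi/8+o(1))\artanh^2(\delta)/(T\varepsilon)]$ oracle calls. With a gap $\Delta$, estimating a ground-state observable to small error $\varepsilon$ takes $\exp[(\pi/16+o(1))\arcosh^2(2\delta/\varepsilon)/(T\Delta)]$ calls, provided $\delta$ and $\varepsilon/2\delta$ stay below a constant less than one. Both formulas hold up to polylogarithmic factors. They require the exponent to be small compared with $T$ and large compared with an explicit logarithmic term. The lower bounds cover adaptive algorithms of any width, even when the guiding state is $\ket{0^n}$. They survive training at unlimited depth on exactly labelled instances, as long as its output is classical and it makes at most $2^{cn}$ calls. The hard Hamiltonians are not local.
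\end{abstract}

\section*{Introduction}

A guiding state, meaning a state with appreciable overlap with the ground state, makes ground-energy estimation tractable on a quantum computer~\cite{GL}. The standard tool is quantum phase estimation (QPE), and the optimal \emph{total} evolution time for this task is now understood~\cite{MdW,SdW,JW}. Early devices, however, are limited by the evolution time of a \emph{single} circuit. Variational quantum algorithms (VQAs) respond by running many short circuits under the control of a classical optimizer.

Nguyen and Kieferov\'a~\cite{NK} asked whether a guiding state can give such algorithms guarantees, as it does for QPE. They trained a shallow circuit on labelled Hamiltonians whose guiding states lie within trace distance $\delta$ of the ground states. By comparing its training with a kernel model, they obtained convergence and generalization bounds. These bounds depend on the spectrum of an empirical kernel, and they leave the comparison with QPE unresolved. Measuring an observable of norm one directly on the guiding state already gives error at most $2\delta$, whereas QPE can make the error arbitrarily small. This paper is about the range in between:
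\begin{center}
\emph{Given a guiding state, how much coherent evolution can repetition, adaptivity and training replace?}
\end{center}

Work on early fault-tolerant algorithms gives upper bounds. An evolution time of order $1/\varepsilon$ per circuit suffices for the energy~\cite{LT}. With a gap $\Delta$, order $1/\Delta$ suffices for both observables and the energy~\cite{ZWJ,WFZZJ}. These statements hold up to logarithms. A good guiding state shortens the circuits further~\cite{DL}, to order $\delta^2/\varepsilon$~\cite{NLY}. Analytic continuation from short times has also been used in classical algorithms for large overlap~\cite{ZWY}. In the other direction, specially designed oracle problems are hard for depth-limited hybrid algorithms~\cite{CCL,CM}, and tight bounds for hybrid query algorithms are studied in~\cite{AGK}. To our knowledge, no matching bounds were known for guided ground-state problems below the evolution times just listed.

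We answer the question in the black-box evolution model. In the parameter ranges stated in Theorems~\ref{thm:energy} and~\ref{thm:obs}, a budget of $N$ oracle calls permits the shortest evolution times
\begin{equation}\label{eq:intro}
T_{\rm energy}\simeq\frac{\pi}{8}\,\frac{\artanh^2\delta}{\varepsilon\ln N},
\qquad
T_{\rm observable}\simeq\frac{\pi}{16}\,\frac{\arcosh^2(2\delta/\varepsilon)}{\Delta\ln N}.
\end{equation}
The main restrictions are that $\ln N\ll T$, and that $N$ exceeds a large power of the natural sampling overhead. Repetition therefore shortens circuits by a factor of order $\ln N$, and no ansatz or optimizer within the model improves even the constant. Theorem~\ref{thm:train} shows that a training phase with classical output does not change this worst-case conclusion.

The proof of the lower bounds is itself a reduction to a kernel. If the eigenbasis is random, every depth-limited hybrid algorithm is essentially restricted to the information in $\langle\phi|e^{iH(t-t')}|\phi\rangle$ for $|t|,|t'|\le T$, or in a $2\times2$ version of it when there is an observable. What remains is an extremal problem for band-limited functions, which we solve asymptotically from both sides.

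\section*{Results}

\subsection*{Hybrid Algorithms with Guiding States}

Let $H$ be an unknown $n$-qubit Hamiltonian with $0\le H\le I$ and ground energy $E_0$. We are given copies of a pure guiding state $\phi$ such that
\begin{equation}\label{eq:guide}
|\langle\psi|\phi\rangle|\ge\gamma:=\sqrt{1-\delta^2}
\end{equation}
for a ground state $\psi$. Equivalently, their trace distance is at most $\delta\in(0,1)$.

\begin{defn}\label{def:hybrid}
A \emph{call} of duration $t\ge0$ applies $\exp(-itK\otimes H)$ to a control qutrit and an $n$-qubit register, where $K=\operatorname{diag}(-1,0,1)$. A \emph{layer} of duration $t$ consists of any number of calls of duration at most $t$ on disjoint registers. A \emph{run} starts from ancillas and copies of $\phi$, alternates layers with arbitrary unitaries, and ends by measuring all its qubits. Its \emph{evolution time} is the sum of the durations of its layers.

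A \emph{$T$-hybrid algorithm} performs runs of evolution time at most $T$, choosing each run as an arbitrary randomized function of the earlier outcomes. Its \emph{cost} is the worst-case total number of calls and copies of $\phi$.
\end{defn}

Gates and classical computation are free. The model includes Hadamard-test methods, real-time Krylov methods, multi-copy protocols, and VQAs whose ansatz and loss use $H$ only through evolutions of total time at most $T$. It does not include reading a classical description of $H$.

Let $N_E(T,\varepsilon,\delta)$ be the least cost, valid for all $n$, of estimating $E_0$ to error $\varepsilon$ with probability $2/3$. Let $N_O(T,\varepsilon,\delta,\Delta)$ be the corresponding cost for $\langle\psi|O|\psi\rangle$. Here $O$ is any known observable with $\|O\|\le1$, and $\psi$ is promised to be unique with gap at least $\Delta$.

Our algorithms use one filter. For $k,T>0$ put $\lambda=k^2/(8T)$ and
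\begin{equation}\label{eq:filter}
G_{k,T}(E)=\frac{\int_{-1}^1\omega(u)e^{-iTEu}\,du}{\int_{-1}^1\omega(u)\,du},\qquad
\omega(u)=(1-u^2)^{-3/4}\Big(\frac{1-u}{1+u}\Big)^{i\lambda},\qquad
Z=\frac{\int_{-1}^1|\omega|}{\int_{-1}^1\omega}.
\end{equation}
A run of evolution time $T$ can apply $G_{k,T}(H-x)/Z$ by postselection. The shift $x$ is the only parameter that the classical loop adjusts from data.

\begin{algorithm}[H]
\caption{Ground-energy estimation with evolution time $T$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,\varepsilon,\delta$, a slack $\xi\in(0,1/10)$, and a number of repetitions $M$
\State $a\gets\artanh\delta$,\quad $x_0\gets0$
\For{$j=\lceil\log_2(1/\varepsilon)\rceil,\dots,1,0$}
\State $D\gets2^{j+1}\varepsilon$,\quad $T_j\gets2^{-j}T$,\quad $k^2\gets[(1+\xi)^2a^2+4T_j^2D^2]/[(1-\xi)D]$
\For{$x=x_0,\ x_0+\xi D,\ x_0+2\xi D,\dots$ up to $x_0+3D$}
\State Attempt $M$ times to apply $G_{k,T_j}(H-x)/Z$ to a copy of $\phi$
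\State Leave this loop if the success frequency exceeds $(1+\xi^2\delta^2/2)/Z^2$
\EndFor
\State $x_0\gets x-D$
\EndFor
\State \Return $x_0+\varepsilon$
\end{algorithmic}
\end{algorithm}

\subsection*{Theoretical Guarantee}

\begin{thrm}[Energy]\label{thm:energy}
For every $\xi\in(0,1/10)$ there is a constant $C$ with the following property. If
\[
X:=\frac{\artanh^2\delta}{T\varepsilon}\qquad\text{satisfies}\qquad C\ln\frac{2}{\gamma\delta}\le X\le\frac TC,
\]
then
\[
e^{(\pi/8-\xi)X}\ \le\ N_E(T,\varepsilon,\delta)\ \le\ e^{(\pi/8+\xi)X}\ln^3(e/\varepsilon).
\]
\end{thrm}

For fixed $\delta$, the theorem covers $\varepsilon^{-1/2}\ll T\ll\varepsilon^{-1}$. One function, $\artanh\delta$, describes both good and poor guiding states. For small $\delta$ the exponent is proportional to $\delta^2/(T\varepsilon)$, which explains the scale reached in~\cite{NLY}. For small overlap it is proportional to $\ln^2(2/\gamma)/(T\varepsilon)$. In particular, for small $\varepsilon$ and $\gamma$, every algorithm of cost $\operatorname{poly}(1/\gamma)$ needs $T=\Omega(\varepsilon^{-1}\ln(1/\gamma))$. That is the evolution time of QPE with failure probability of order $\gamma^2$.

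\begin{thrm}[Observables]\label{thm:obs}
For every $\xi\in(0,1/10)$ there is a constant $C$ with the following property. Let $\delta\le1-\xi$ and $\varepsilon\le\min\{(2-\xi)\delta,1/C\}$. If
\[
Y:=\frac{\arcosh^2(2\delta/\varepsilon)}{T\Delta}\qquad\text{satisfies}\qquad C\ln\frac1\varepsilon\le Y\le\frac TC,
\]
then
\[
e^{(\pi/16-\xi)Y}\ \le\ N_O(T,\varepsilon,\delta,\Delta)\ \le\ e^{(\pi/16+\xi)Y}\ln^3(e/\Delta).
\]
\end{thrm}

Within this range, and ignoring the factor $\ln^3(e/\Delta)$, the best worst-case error at cost $N$ is
\begin{equation}\label{eq:cosh}
\varepsilon=\frac{2\delta}{\cosh\big((4+O(\xi))\sqrt{T\Delta\ln N/\pi}\big)}.
\end{equation}
The numerator is the error bound of the untrained guiding state. Improving on it by any constant factor requires $T\Delta\ln N=\Omega(1)$.

The approach of~\cite{NK} moves computation into a training phase. Our lower bounds allow a very generous one.

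\begin{thrm}[Training]\label{thm:train}
Assume the hypotheses of Theorem~\ref{thm:energy}, with $C$ large enough, and let $n\ge CX$. There is a distribution on pairs $(H_+,H_-)$ of $n$-qubit instances, each with a unique ground state and guiding state $\ket{0^n}$, for which the following holds.

A learner receives the exact answers for $H_+$ and $H_-$. It may make $2^{n/C}$ calls to these two Hamiltonians, in training runs of unlimited evolution time. It then receives an oracle for a uniformly random one of the two, and makes at most $e^{(\pi/8-\xi)X}$ calls to it in runs of evolution time at most $T$. Only classical information passes between runs. Then its error exceeds $\varepsilon$ with probability at least $2/5$.

The same holds under the hypotheses of Theorem~\ref{thm:obs}, with $n\ge CY$, with $e^{(\pi/16-\xi)Y}$ test calls, and with $O$ the Pauli operator $\sigma^x$ on the last qubit.
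\end{thrm}

The learner fails although it has trained on the very Hamiltonian on which it is tested. As for the model function of~\cite{NK}, the test instance comes without an identifying parameter. Theorem~\ref{thm:train} contains the lower bounds of Theorems~\ref{thm:energy} and~\ref{thm:obs}. Since its guiding state is $\ket{0^n}$, these bounds also hold if the algorithm has a preparation circuit for $\phi$, its inverse, or a classical description of $\phi$.

\section*{Discussion}

A guiding state does give short circuits a guarantee. The bound \eqref{eq:general} for Algorithm~\ref{alg} holds for every overlap and every $T>0$, with no gap. In the ranges of the theorems, its exponential cost is also unavoidable. A VQA might hope to escape that cost by improving its trial state a little in each round and storing the progress in classical parameters. The proof shows why this fails for a generic eigenbasis. The measurement record carries too little information to prepare the improved state again, so every run starts afresh from the guiding state.

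A guarantee better than \eqref{eq:intro} must therefore use more than the overlap and the gap. Locality, or a promise that the ansatz can represent the ground state, would be such additional structure. Our hard instances are dense, and we claim no lower bound for explicitly given local Hamiltonians.

Three questions remain open here: the exponent when $T$ is below the range of the theorems, the sharp constant for observables as $\delta\to1$, and the effect of a training phase that leaves behind a quantum memory.

\section*{Methods}

\subsection*{Notations}
We write $[x]$ for the unit point mass at $x$, $|\nu|$ for the variation of a signed measure, and $\hat\nu(t)=\int e^{-itx}d\nu(x)$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $C_\xi,c_\xi>0$ depend only on $\xi$. It suffices to prove the theorems with $O(\xi)$ in place of $\xi$ in the exponents. We use $\cosh(u+v)\ge\cosh u\cosh v$ for $u,v\ge0$, and $\cosh(\artanh\delta)=1/\gamma$.

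\subsection*{A Filter for the Spectral Edge}

There is no spectrum below $E_0$. A filter may therefore be enormous there, and this allows it to vary near $E_0$ much faster than its bandwidth suggests. Trading success probability for apparent evolution time is an idea of Aharonov, Anandan, Popescu and Vaidman~\cite{AAPV}. The filter \eqref{eq:filter} makes this trade at the optimal rate for a spectral edge.

\begin{lmma}[Filter]\label{lem:filter}
The function $G=G_{k,T}$ is real on $\mathbb R$, and:
\begin{enumerate}
\item[(i)] $|G(E)|\le1$ for $E\ge0$.
\item[(ii)] $\cosh\sqrt{k^2v-4T^2v^2}\le G(-v)\le\cosh(k\sqrt v)$ for $0\le v\le k^2/(4T^2)$.
\item[(iii)] $1\le Z=O\big((1+\sqrt\lambda)e^{\pi\lambda}\big)$.
\item[(iv)] For real $x$, the operator $G(H-x)/Z$ has a block encoding of error $\beta$ with evolution time at most $T$ and $O(\ln(2+T/\beta))$ calls.
\end{enumerate}
\end{lmma}

For observables, we do not simply filter the state and then measure. We insert $O$ at every position in a product of filters, which doubles the rate at which excited states are suppressed. This is the summation method of lattice field theory~\cite{MMPT}.

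\subsection*{Two Spectra with Nearly the Same Kernel}

Exponentially close Fourier data are a familiar obstruction in super-resolution~\cite{Moitra}. Here we need the exact exponent, together with a large weight on the lowest level. We obtain both from a conformal map, in the tradition of extremal problems for entire functions~\cite{EY}.

\begin{lmma}[Matching]\label{lem:match}
For $\xi\in(0,1/10)$ there is $C_\xi$ with the following property. Let $a,D,T>0$, and suppose that $L:=\pi a^2/(4TD)$ satisfies
\[
C_\xi(1+a+|\ln a|)\le L\le T/C_\xi .
\]
Then $D<1$, and there are at most $4T$ points $D=x_0<x_1<\dots\le1$, weights $c_j\ge0$ and a real signed measure $\nu$ on $\mathbb R$ such that
\begin{equation}\label{eq:match}
1-\sum_j(-1)^jc_je^{-itx_j}=\hat\nu(t)\qquad(|t|\le2T),
\end{equation}
\[
c_0\ge1,\qquad\sum_{j\ \rm odd}c_j\le\sinh^2a,\qquad\nu(\mathbb R)=0,\qquad\int(1+x^2)\,d|\nu|\le e^{-(1-2\xi)L}.
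\]
\end{lmma}

\subsection*{Reduction of Hybrid Algorithms to the Kernel}

Let $p\in\{1,2\}$. A \emph{spectrum} is a finitely supported measure $\mu$ with positive semidefinite $p\times p$ matrix values and total mass $I$. It is realized on $\mathcal K=\bigoplus_x\operatorname{ran}\mu(\{x\})$ by the operator $J=\bigoplus_xx$ and the isometry $\iota v=\bigoplus_x\mu(\{x\})^{1/2}v$. Thus $\iota^\dagger e^{-itJ}\iota=\hat\mu(t)$.

Let $\mu_\pm$ be two spectra supported in $[0,1]$. Pad their realizations with eigenvalue $1$ and choose bases so that both have the same $\mathcal K$ and $\iota$. Let $\mathcal E$ be the span of the $n$-qubit basis states $\ket{y0}$ with $y\ne0^{n-1}$, and put $d=\dim\mathcal E$. Define a random isometry $V$ from $\mathcal K$ to the $n$-qubit space as follows. It sends the first basis vector of $\iota\mathbb C^p$ to $\ket{0^n}$ and, if $p=2$, the second to $\ket{0^{n-1}1}$. On $(\iota\mathbb C^p)^\perp$ it is a Haar-random isometry into $\mathcal E$. Set
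\begin{equation}\label{eq:hard}
H_\pm=I+V(J_\pm-I)V^\dagger .
\end{equation}

\begin{lmma}[Reduction]\label{lem:lift}
Let $T\ge1$ and let $\mu_\pm$ have at most $R$ atoms. Suppose that $\hat\mu_+(t)-\hat\mu_-(t)=W\hat\nu(t)$ for $|t|\le2T$. Here $W$ is Hermitian with $\|W\|\le1$, and $\nu$ is real with $\nu(\mathbb R)=0$ and $\int(1+x^2)d|\nu|\le\eta$.

Consider an algorithm with guiding state $\ket{0^n}$. It makes at most $N\ge1$ calls to a test oracle, in runs of evolution time at most $T$. In separate runs of unlimited evolution time it may call $H_+$ and $H_-$. Let $Q\ge N$ bound the total number of calls, and assume $2^n\ge(2RTQ)^{C_0}$ for a suitable absolute constant $C_0$. Then its acceptance probabilities for the test oracles $H_+$ and $H_-$, averaged over $V$, differ by at most
\[
O(T\sqrt{N\eta})+1/20 .
\]
\end{lmma}

Within a run we use the hybrid argument~\cite{BBBV} with successively revealed random directions, as in~\cite{GKNS}. Between runs we use a description-length argument of the kind used in adaptive data analysis~\cite{Dwork}. A classical relative of the lemma is the reduction of adaptive matrix-vector algorithms to block Krylov methods~\cite{Chewi}. The dependence $\sqrt{N\eta}$ is essential: the more immediate bound $N\sqrt\eta$ would lose half of the exponent.

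\subsection*{Proofs of the Main Theorems}
Supplementary Note 1 proves Lemma~\ref{lem:filter} and both upper bounds. Notes 2 and 3 prove Lemmas~\ref{lem:match} and~\ref{lem:lift}. Note 4 combines them to prove Theorem~\ref{thm:train}, and with it both lower bounds.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\textbf{Supplementary Information}\end{center}

\section*{Supplementary Note 1: Proof of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The beta integral gives $\int\omega=|\Gamma(\frac14+i\lambda)|^2/\sqrt{2\pi}$ and $\int|\omega|=\Gamma(\frac14)^2/\sqrt{2\pi}$. Stirling's formula gives (iii). The function $G$ is entire, $G(0)=1$, and it is real on $\mathbb R$ because $\omega(-u)=\overline{\omega(u)}$.

The function $(1-u^2)\omega$ vanishes at $\pm1$ and has derivative $-(u/2+2i\lambda)\omega$. One integration by parts therefore gives
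\[
4EG''+2G'+(k^2+4T^2E)G=0 .
\]
Hence $f(y)=G(y^2)$ solves Weber's equation $f''+(k^2+4T^2y^2)f=0$, with $f(0)=1$ and $f'(0)=0$. The quantity $f^2+f'^2/(k^2+4T^2y^2)$ is nonincreasing for $y\ge0$, which proves (i).

Likewise $g(y)=G(-y^2)$ solves $g''=(k^2-4T^2y^2)g$ with the same initial values. On $[0,\sqrt v]$ the coefficient lies between $k^2-4T^2v\ge0$ and $k^2$. Comparison with these two constant coefficients proves (ii).

For (iv), approximate $u\in[-1,1]$ within $2^{-l}$ by a sum $\sum_{j=1}^l\pm2^{-j}$. A register holding the signs controls $l$ calls of durations $T2^{-j}$, and these implement $e^{-iTuH}$ to error $T2^{-l}$. The coefficients $\omega(u)e^{iTux}du/\int|\omega|$, collected by sign pattern, have absolute sum at most one. The linear-combination-of-unitaries circuit~\cite{CW} then gives the block encoding.
\end{proof}

Below, $\beta$ is always chosen much smaller than the accuracy to which the outcome probabilities are needed. This affects only the logarithmic number of calls per run.

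\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:energy}]
We show that for all $T>0$, $\varepsilon\le1$ and $\delta\in(0,1)$, Algorithm~\ref{alg} succeeds with probability $9/10$ at cost at most
\begin{equation}\label{eq:general}
C_\xi\,\delta^{-5}\exp\Big[(1+O(\xi))\Big(\frac{\pi a^2}{8T\varepsilon}+2\pi T\varepsilon\Big)\Big]\ln^3(e/\varepsilon),\qquad a=\artanh\delta .
\end{equation}
The invariant is that $E_0\in[x_0,x_0+2D]$ at the start of each stage. It holds initially because $D\ge1$.

The success probability at $x$ is $\|G(H-x)\phi\|^2/Z^2$. If $x\le E_0$, this is at most $Z^{-2}$ by (i). Some grid point has $x-E_0\in[(1-\xi)D,D]$. At that point, (ii) and the choice of $k$ give
\[
\|G(H-x)\phi\|^2\ge\gamma^2\cosh^2((1+\xi)a)\ge\cosh^2(\xi a)\ge1+\xi^2\delta^2 .
\]
There are $S=O(\xi^{-1}\ln(e/\varepsilon))$ tests in total. Take $M=O(Z^2(\xi\delta)^{-4}\ln S)$. By the Chernoff bound, with probability $9/10$ every stage stops at a point with $E_0<x\le E_0+D$. This preserves the invariant. In the last stage $D=2\varepsilon$, so the output has error at most $\varepsilon$.

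Since $T_jD=2T\varepsilon$, all stages have the same $\lambda$, namely
\[
2\pi\lambda=\frac{1}{1-\xi}\Big[(1+\xi)^2\frac{\pi a^2}{8T\varepsilon}+2\pi T\varepsilon\Big].
\]
Each run makes $O(1+\lambda+\ln(1/(\xi\delta\varepsilon)))$ calls. Together with (iii), this proves \eqref{eq:general}.

Under the hypothesis of the theorem, $a\le\ln(2/\gamma)\le X/C$. Thus $T\varepsilon=a^2/X\le X/C^2$, which also gives $\varepsilon<1$. Moreover $C_\xi\delta^{-5}\le e^{\xi X}$ for large $C$. The upper bound follows.
\end{proof}

For Theorem~\ref{thm:obs}, put $s=\arcosh(2\delta/\varepsilon)$. Then $s_0\le s\le\ln(4/\varepsilon)$, where $s_0=\arcosh(2/(2-\xi))>0$. We distinguish two cases.
\begin{itemize}
\item[(A)] $\delta\le\varepsilon^{2/3}$. Then $\delta\to0$ as $C\to\infty$, while $s\ge s_0$.
\item[(B)] $\delta>\varepsilon^{2/3}$. Then $s\ge\frac13\ln(1/\varepsilon)\to\infty$ as $C\to\infty$, while $\delta\le1-\xi$.
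\end{itemize}
Also $T\Delta=s^2/Y$. In both cases, for large $C$, we have $\Delta<1$ and
\begin{equation}\label{eq:small}
\artanh\delta<\xi s,\qquad s+T\Delta+\ln(1/\varepsilon)+\ln(1/\delta)=O(Y/C).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:obs}]
First estimate $E_0$ to error $\xi\Delta$. By \eqref{eq:general} and \eqref{eq:small}, this costs $e^{O(\xi)Y}\ln^3(e/\Delta)$. It yields a number $x$ with $(1-2\xi)\Delta\le x-E_0\le\Delta$.

Let $m=1$ in case (A), and $m=\lceil1/\xi\rceil+1$ in case (B). Put $s'=(1+3\xi)s$ and
\[
k^2=\frac{s'^2/4+4T^2\Delta^2}{m^2(1-2\xi)\Delta},\qquad G=G_{k,T/m}(H-x),\qquad F=2G^2-I .
\]
By Lemma~\ref{lem:filter}, $F$ has norm at most one on $\psi^\perp$, and $F\psi=q^{-1}\psi$ with $q^{-1}\ge\cosh(s'/m)$. The estimator is $S_m-S_{m-1}$, where
\[
S_j=\frac{\sum_{i=0}^j\langle\phi|F^iOF^{j-i}|\phi\rangle}{\langle\phi|F^j|\phi\rangle}.
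\]

\emph{Bias.} Write $\phi\propto\psi+\chi$, where $\chi\perp\psi$ and $\|\chi\|\le t:=\delta/\gamma$. Put $o=\langle\psi|O|\psi\rangle$. Replacing $O$ by $O-o$ lowers $S_j$ by $(j+1)o$, so
\[
S_j-(j+1)o=\frac{2\Re\sum_{i=0}^j\langle\psi|O(qF)^i|\chi\rangle+\theta_j}{1+\theta_j'},\qquad
|\theta_j|\le2(j+1)t^2q^j,\quad|\theta'_j|\le t^2q^j .
\]
In both cases $t^2q^{m-1}\le1/2$ for large $C$. Subtracting the expressions for $j=m$ and $j=m-1$ gives
\[
|S_m-S_{m-1}-o|\le2tq^m+O\big(m(1+t)t^2q^{m-1}\big).
\]
In case (A), use $1/\gamma<\cosh(\xi s)$ from \eqref{eq:small}. The right side is then at most $\varepsilon/\cosh(2\xi s_0)+O(\varepsilon^{4/3})$. In case (B), $q^{m-1}\le2^me^{-(1+\xi)s}$, so the right side is at most $C_\xi\varepsilon e^{-\xi s}$. For large $C$, the bias is at most $(1-c_\xi)\varepsilon$ in both cases.

\emph{Sampling.} The denominators of $S_m$ and $S_{m-1}$ are at least $\gamma^2/2\ge\xi/2$, and both ratios are bounded by $C_\xi$. It therefore suffices to estimate the numbers
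\[
\Re\langle\phi|G^iO'G^j|\phi\rangle,\qquad i+j\le2m,\quad O'\in\{I,O\},
\]
to error $c_\xi\varepsilon$, with a smaller $c_\xi$. Each has the form $\Re\langle\chi_1|\chi_2\rangle$, where $\chi_1$ and $\chi_2$ are each obtained from $\phi$ by at most $m$ factors $G$ and possibly one factor $O$.

Let a qubit in $\ket+$ select between block encodings that prepare $\chi_1/Z^m$ and $\chi_2/Z^m$. Missing filters are replaced by the scalar $1/Z$. The two branches share their calls, so the evolution time is at most $T$. If postselection succeeds, measure the qubit in the basis $\ket\pm$ and record $\pm Z^{2m}$. Otherwise record $0$. The record has mean $\Re\langle\chi_1|\chi_2\rangle$ and second moment at most $Z^{2m}\|G\|^{2m}$.

By Lemma~\ref{lem:filter} and \eqref{eq:small}, $\|G\|^{2m}\le e^{2mk\sqrt\Delta}\le e^{\xi Y}$ and
\[
Z^{2m}\le C_\xi\exp\Big[(1+\xi)\frac{\pi m^2k^2}{4T}\Big]\le e^{(\pi/16+O(\xi))Y}.
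\]
By Chebyshev's inequality, $C_\xi\varepsilon^{-2}e^{(\pi/16+O(\xi))Y}$ runs give all the estimates with probability $9/10$. Each run makes at most $C_\xi(Y+\ln(e/\Delta))$ calls. A last use of \eqref{eq:small} completes the proof.
\end{proof}

\section*{Supplementary Note 2: Proof of Lemma~\ref{lem:match}}

\emph{The conformal map.} Put
\[
\tau=2(1+\xi)T,\qquad b=\frac{a^2}{\tau^2D},\qquad\ell=\frac{\pi\tau b}2=\frac L{1+\xi}.
\]
The hypotheses give $b\le1$ and $D/b\le(3a/L)^2\le1/2$. In particular $D<1$. On the closed upper half-plane define, with principal square roots,
\[
\Phi(z)=\tau\int_0^z\frac{\sqrt{v+b}}{\sqrt v}\,dv .
\]
As $z$ moves from $0$ to $+\infty$, $\Phi$ increases from $0$ to $+\infty$. As $z$ moves from $0$ to $-b$, it climbs the imaginary axis to $i\ell$. As $z$ moves from $-b$ to $-\infty$, it traverses the ray $i\ell-[0,\infty)$. We have $\Phi(-D)=i\alpha$, where
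\[
\alpha=\tau\int_0^D\sqrt{(b-v)/v}\,dv\in\big[2a\sqrt{1-D/b},\,2a\big]\subset[a,2a],
\]
and $\ell\ge2\alpha$.

In the open half-plane $\Re\Phi'>0$. Integration along vertical segments shows that $\Im\Phi$ increases with $\Im z$, so it is positive there. Integration along the segment from $-D$ to $z$ shows that $\Phi(z)\ne i\alpha$ there.

\emph{An exact identity.} The function $\Phi(z)/\sqrt z$ extends holomorphically to $\Omega=\mathbb C\setminus(-\infty,-b]$. Hence
\[
\Theta(z)=\frac{2\alpha\sinh\alpha\;\Phi'(z)}{(\Phi(z)^2+\alpha^2)\sin\Phi(z)},
\]
which is even in $\sqrt z$, is meromorphic on $\Omega$. It satisfies $\Theta(\bar z)=\overline{\Theta(z)}$. By the previous paragraph, all its poles are real. They are $-D$, with residue $-1$, and the points $z_j\ge0$ with $\Phi(z_j)=j\pi$, with residues $(-1)^jb_j$, where
\[
b_0=\frac{\sinh\alpha}{\alpha},\qquad b_j=\frac{2\alpha\sinh\alpha}{j^2\pi^2+\alpha^2}\quad(j\ge1).
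\]
At $z_0=0$ we used $\Phi'/\sin\Phi\sim1/(2z)$. The partial-fraction expansions of $\coth$ and $\tanh$ give
\begin{equation}\label{eq:sums}
\sum_jb_j=\cosh\alpha,\qquad\sum_{j\ \rm odd}b_j=\sinh^2(\alpha/2).
\end{equation}

Fix $|t|\le\tau$. Integrate $\Theta(z)e^{-itz}$ around the square $|\Re z|,|\Im z|\le\rho_j$, slit along the cut, where $\Phi(\rho_j)=(j+\frac12)\pi$. In this paragraph, constants may depend on all the fixed parameters. We have $\Phi'(z)=\tau+O(1/|z|)$ and $\Phi(z)=\tau z+\frac12\tau b\ln z+O(1)$. It follows that $|\sin\Phi|\ge c\,e^{\tau|\Im z|}$ on the sides of the square:
\begin{itemize}
\item For large $\Im z$, use $|\sin\Phi|\ge\sinh\Im\Phi$.
\item For bounded $\Im z\ge0$ on the left side, use $\Im\Phi\ge\ell$.
\item For bounded $\Im z\ge0$ on the right side, use $\Phi=(j+\frac12)\pi+i\tau\Im z+o(1)$.
\end{itemize}
The lower half follows by symmetry. The integrand is therefore $O(\rho_j^{-2})$ on the sides. Letting $j\to\infty$ gives
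\begin{equation}\label{eq:exact}
e^{itD}-\sum_{j\ge0}(-1)^jb_je^{-itz_j}=\hat\nu_0(t)\qquad(|t|\le\tau),
\end{equation}
where $\nu_0$ has density $-\pi^{-1}\Im\Theta(z+i0)$ on $(-\infty,-b]$.

On the cut, $\Phi=i\ell-v$ with $v\ge0$. Thus $|\sin\Phi|\ge\sinh\ell$ and $|\Phi^2+\alpha^2|\ge v^2+\ell^2-\alpha^2$. Changing variables to $v$,
\begin{equation}\label{eq:cut}
|\nu_0|(\mathbb R)\le\frac{2\alpha\sinh\alpha}{\pi\sinh\ell}\int_0^\infty\frac{dv}{v^2+\ell^2-\alpha^2}
=\frac{\alpha\sinh\alpha}{\sqrt{\ell^2-\alpha^2}\,\sinh\ell}\le e^{\alpha-\ell}.
\end{equation}

\emph{Removing high energies.} Translate by $x=z+D$, so that the first term of \eqref{eq:exact} becomes $1$. Put $x_j=z_j+D$ and
\[
w(x)=\Big(\frac{\sin(\xi Tx/g)}{\xi Tx/g}\Big)^{2g},\qquad g=\lceil L\rceil .
\]
This is the Fourier transform of a probability measure on $[-2\xi T,2\xi T]$. Average the translated identity over time shifts drawn from that measure. This multiplies all the measures in it by $w$, and the result holds for $|t|\le2T$.

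We have $w(0)=1$ and $0\le w\le1$. Since $\xi T\ge eg$, we also have $(1+x^2)w(x)\le2e^{-2g}$ for $|x|\ge1$. Keep the atoms with $x_j\le1$, with weights $c_j=b_jw(x_j)$. There are at most $1+\Phi(1)/\pi\le1+3\tau/\pi\le4T$ of them. Move the other atoms to the right side, and call the resulting measure $\nu_1$. By \eqref{eq:sums} and \eqref{eq:cut},
\[
\int(1+x^2)\,d|\nu_1|\le2e^{\alpha-\ell}+2e^{-2g}\cosh\alpha\le4e^{2a-\ell}.
\]
Finally, put $\nu=\nu_1-\nu_1(\mathbb R)[D]$ and add $\nu_1(\mathbb R)$ to $c_0$. Then \eqref{eq:match} holds, $\nu(\mathbb R)=0$, and
\[
\int(1+x^2)\,d|\nu|\le12e^{2a-\ell}\le e^{-(1-2\xi)L}.
\]
The bound on the odd weights follows from \eqref{eq:sums}.

It remains to check that $c_0\ge1$. Let $a_*=\min\{a,a^2\}$. Since $\alpha\ge a$, we have $\ln b_0\ge c\,a_*$ for an absolute $c>0$. From $\sin u/u\ge e^{-u^2/2}$ on $[0,1]$ and $TD\le a^2/L$, we get
\[
-\ln w(D)\le T^2D^2/L\le a^4/L^3\le a_*/C_\xi^3 .
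\]
Hence $b_0w(D)\ge1+ca_*/2$. The hypothesis on $L$ gives $|\nu_1(\mathbb R)|\le4e^{2a-\ell}\le ca_*/2$. Therefore $c_0\ge1$. \qed

\section*{Supplementary Note 3: Proof of Lemma~\ref{lem:lift}}

We may assume $N\eta\le1$. A run with no calls produces only randomness independent of the instance. We may therefore fix all randomness, and assume that there are at most $Q$ runs and that each makes a call.

Round the duration of every test call down to a multiple of $h=1/(100N)$. Since $\|H_\pm\|\le1$, each acceptance probability changes by at most $1/100$.

\subsection*{Step 1: A fresh isometry in every run}

Fix the sign of the test oracle. For control value $c$, a call applies
\[
e^{-itc}I+V(e^{-itcJ_\pm}-e^{-itc}I)V^\dagger .
\]
Whatever its duration, this is $4$-Lipschitz in $V$. It is also a polynomial of degree at most two in the random entries of $V$ and their conjugates. There are at most $4Rd$ such variables.

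Let $y$ range over the records of the first $j-1$ runs. The probability of $y$ is $|A_y(V)|^2$, where the amplitude $A_y$ is a polynomial of degree at most $2Q$. The unit vector $(A_y(V))_y$ therefore lies in a fixed subspace of dimension at most $\mathcal N=(4Rd+1)^{2Q}$. If $\Pi$ projects onto that subspace, then
\begin{equation}\label{eq:dl}
\Pr(y\mid V)\le\Pi_{yy}\quad\text{for all }V,\qquad\sum_y\Pi_{yy}\le\mathcal N .
\end{equation}

Let $f_y(V)$ be the acceptance probability after record $y$, when run $j$ uses $V$ and each later run uses an independent isometry. This function is $8Q$-Lipschitz. We use concentration on the unitary group~\cite[Theorem 5.17]{Meckes}: if a real function on $U(d)$ is $\Lambda$-Lipschitz for the Hilbert--Schmidt norm, it deviates from its mean by more than $u$ with probability at most $2e^{-(d-2)u^2/(24\Lambda^2)}$. By \eqref{eq:dl}, under the joint law of $V$ and $y$,
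\[
\Pr\Big(|f_y(V)-\mathbb E_{V'}f_y(V')|>\frac1{200Q}\Big)\le2\mathcal Ne^{-\Omega(d/Q^4)}\le\frac1{200Q}
\]
for large $C_0$. Giving run $j$ its own isometry thus changes the acceptance probability by at most $1/(100Q)$.

Do this for $j=Q,\dots,1$. At a total price of $1/100$ for each sign, all runs now use independent isometries. Given the earlier record, a training run then has the same outcome distribution for both signs. It remains to study one test run, with $w$ calls, where $1\le w\le N$.

\subsection*{Step 2: Completing the spectra so that they match exactly}

Fold $\nu$ modulo $2\pi/h$ into $[-\pi/h,\pi/h]$. This preserves $\hat\nu$ on $h\mathbb Z$ and does not increase $\int(1+x^2)d|\nu|$. Apply Carath\'eodory's theorem to its positive and negative parts, preserving the integrals of $1$, of $x^2$, and of $e^{-itx}$ for $t\in h\mathbb Z\cap[-2T,2T]$. We may then assume that $\nu$ has $O(T/h)$ atoms, and that the hypothesis holds at these times.

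Let $\rho=|\nu|(\mathbb R)\le\eta$. If $\rho=0$, take $\tilde J_\pm=J_\pm$ below. Otherwise put
\[
\beta_+=|\nu|I,\qquad\beta_-=|\nu|I+W\nu .
\]
Both are positive semidefinite with total mass $\rho I$, and $\hat\mu_++\hat\beta_+=\hat\mu_-+\hat\beta_-$ at the times above.

Fix a sign and omit it. Realize $\beta/\rho$ by $(\mathcal K',J',\iota')$. On $\tilde{\mathcal K}=\mathcal K\oplus\mathcal K'$, let $\mathcal R$ rotate each $\iota v$ towards $\iota'v$ by the angle $\theta=\arctan\sqrt\rho$, and act as the identity on the complement of these vectors. Define $\tilde J=\mathcal R^\dagger(J\oplus J')\mathcal R$. Then $\|\tilde J\|\le\pi/h$, and
\begin{equation}\label{eq:gram}
\iota^\dagger e^{-it\tilde J}\iota=\frac{\hat\mu(t)+\hat\beta(t)}{1+\rho}\quad\text{is independent of the sign for }t\in h\mathbb Z\cap[-2T,2T].
\end{equation}

Let $P$ project onto $\mathcal K$. We have
\[
\mathcal RP=P-(1-\cos\theta)\iota\iota^\dagger+\sin\theta\,\iota'\iota^\dagger,\qquad
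\theta^2\le\eta,\qquad\sin^2\theta\,\|J'\iota'\|^2\le2\eta .
\]
Insert these into $P\tilde JP=(\mathcal RP)^\dagger(J\oplus J')\mathcal RP$, where the terms linear in $\sin\theta$ vanish. Insert them also into $\tilde JP-JP=\mathcal R^\dagger(J\oplus J')(\mathcal R-I)P+(\mathcal R^\dagger-I)JP$. This gives
\begin{equation}\label{eq:blocks}
\|P\tilde JP-JP\|=O(\eta),\qquad\|(I-P)\tilde JP\|=O(\sqrt\eta).
\end{equation}

Extend $V$ to $\tilde{\mathcal K}$ by further Haar-random orthonormal columns in $\mathcal E$, and put $\tilde H=I+V(\tilde J-I)V^\dagger$. This auxiliary Hamiltonian need not satisfy any promise. Let $\tilde R=O(R+TN)$ bound $\dim\tilde{\mathcal K}$ for both signs, and put $\zeta^2=\tilde R/(d-\tilde R)$. For large $C_0$, the quantity $T^2N^5\zeta^2$ is smaller than any prescribed constant.

\subsection*{Step 3: Replacing $H$ by $\tilde H$}

For random vectors write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$. Put $B=V(I-P)V^\dagger$. Decompose $\tilde H-H=D_0+D_1+D_2$, where
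\[
D_0=V(P\tilde JP-JP)V^\dagger,\qquad D_1=V(I-P)\tilde JPV^\dagger,\qquad D_2=V(\tilde J-I)(I-P)V^\dagger .
\]
Their norms are $O(\eta)$, $O(\sqrt\eta)$ and $O(N)$, respectively. Also $D_1=BD_1$ and $D_2=D_2B$.

Let $\Psi$ be the state of the run with oracle $H$ at any instant. It depends only on $V|_{\mathcal K}$. Conditionally on $V|_{\mathcal K}$ we have $\mathbb EB\le\zeta^2I$. Thus $\|B^{(i)}\Psi\|_2\le\zeta$, where the superscript denotes the register of call $i$.

For distinct simultaneous calls $i$ and $j$, the projector $B^{(i)}$ commutes with the operators of call $j$. Hence
\[
\big|\langle K^{(i)}D_1^{(i)}\Psi,\,K^{(j)}D_1^{(j)}\Psi\rangle\big|
=\big|\langle K^{(i)}D_1^{(i)}\Psi,\,K^{(j)}D_1^{(j)}B^{(i)}\Psi\rangle\big|
\le\|D_1\|^2\|B^{(i)}\Psi\| .
\]
The first-order errors of parallel calls are therefore nearly orthogonal. Summing over the active calls,
\[
\Big\|\sum_iK^{(i)}(\tilde H-H)^{(i)}\Psi\Big\|_2=O\Big(w\eta+\sqrt{\eta(w+w^2\zeta)}+wN\zeta\Big)=O(\sqrt{w\eta}+N^2\zeta).
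\]
By Duhamel's formula, the final states for $H$ and $\tilde H$ differ in $\|\cdot\|_2$ by
\begin{equation}\label{eq:duh}
O(T\sqrt{w\eta}+TN^2\zeta).
\end{equation}

\subsection*{Step 4: A simulation that does not depend on the sign}

Let $U=e^{-ih\tilde J}$ and $j_*=\lfloor T/h\rfloor$. For $0\le j\le j_*$ put
\[
\mathcal K_j=\operatorname{span}\{U^l\iota v:\ |l|\le j,\ v\in\mathbb C^p\}.
\]
By \eqref{eq:gram}, these spanning vectors have the same Gram matrix for both signs. We can therefore identify the two spaces $\mathcal K_{j_*}$ isometrically. The identification respects $\iota$, each $\mathcal K_j$, and each restriction $U^l|_{\mathcal K_j}$ with $j+|l|\le j_*$. We can also couple the two random isometries so that they agree on $\mathcal K_{j_*}$.

Consider a layer that lasts from time $jh$ to time $j'h$, a call in it of duration $lh$, and a control value $c$. The isometry $U^{cl}:\mathcal K_j\to\mathcal K_{j'}$ extends to a unitary $u$ on $\mathcal K_{j'}$. Choose the same extension for both signs. The \emph{simulated call} acts as $VuV^\dagger$ on $V\mathcal K_{j'}$ and as $e^{-iclh}$ on the orthogonal complement.

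By induction, the simulated state at the start of this layer depends only on $V|_{\mathcal K_j}$. Under our coupling, the final simulated state is the same for both signs.

The simulated call agrees with the call to $\tilde H$ on $V\mathcal K_j$ and on $(V\tilde{\mathcal K})^\perp$. The remaining subspace is $V(\tilde{\mathcal K}\ominus\mathcal K_j)$. Conditionally on $V|_{\mathcal K_j}$, it is a uniformly random subspace of dimension at most $\tilde R$ in a space of dimension at least $d-\tilde R$. Applied to the simulated state at the start of the layer, the two calls therefore differ by at most $2\zeta$ in $\|\cdot\|_2$.

Calls in a layer act on disjoint registers. When we telescope over them, each difference can thus be commuted onto that starting state. Telescoping also over the layers, the simulated run and the run with $\tilde H$ differ by at most $2w\zeta$.

\subsection*{Step 5: Combining the runs}

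By \eqref{eq:duh} and Step 4, the true final states $\Psi_\pm$ of a test run can be coupled so that
\[
\tfrac12\mathbb E\|\Psi_+-\Psi_-\|^2\le w\kappa,\qquad\kappa=O(T^2\eta+T^2N^4\zeta^2).
\]
By Cauchy--Schwarz, their outcome distributions satisfy
\[
\sum_y\sqrt{p_+(y)p_-(y)}\ge\mathbb E\Re\langle\Psi_+|\Psi_-\rangle\ge1-w\kappa .
\]
For a training run this overlap equals one.

We may assume $N\kappa\le1$, since otherwise the claimed bound is trivial. By backward induction, if at most $N'$ test calls remain, the two distributions of the remaining record have overlap at least $1-N'\kappa$. The inductive step is
\[
(1-w\kappa)(1-(N'-w)\kappa)\ge1-N'\kappa .
\]
The complete records are thus within total variation distance $\sqrt{2N\kappa}\le O(T\sqrt{N\eta})+1/100$. Rounding and Step 1 add at most $4/100$. \qed

\section*{Supplementary Note 4: Proof of Theorem~\ref{thm:train}}

We apply Lemma~\ref{lem:match} with the following parameters:
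\[
\begin{array}{llll}
\text{energy:}&a=\artanh\delta,&D=2(1+\xi)\varepsilon,&L=\pi X/(8(1+\xi));\\[2pt]
\text{observable:}&a=(1-\xi)s/2,&D=\Delta,&L=(1-\xi)^2\pi Y/16 .
\end{array}
\]
For the energy, $\delta\le a\le\ln(2/\gamma)$. For the observable, $s_0\le s\le\ln(4/\varepsilon)$. The hypotheses of the lemma therefore hold for large $C$.

Multiplying a Hamiltonian by a factor at most one preserves $0\le H\le I$ and the ground state, and it rescales times and energies inversely. We may thus construct the instances for $T=C_\xi L$, keeping $TD$ fixed, and scale them down afterwards. At $t=0$, \eqref{eq:match} gives $\sum_j(-1)^jc_j=1$.

\emph{Energy.} Take $p=1$ and
\[
S=\sum_{j\ \rm even}c_j=1+\sum_{j\ \rm odd}c_j\le\cosh^2a=\gamma^{-2}.
\]
Put
\[
\mu_+=\frac1S\Big([0]+\sum_{j\ \rm odd}c_j[x_j]\Big),\qquad\mu_-=\frac1S\sum_{j\ \rm even}c_j[x_j].
\]
The Hamiltonians \eqref{eq:hard} have unique ground states, with energies $0$ and $D>2\varepsilon$. Their squared overlaps with $\ket{0^n}$ are $1/S$ and $c_0/S$, both at least $\gamma^2$. Lemma~\ref{lem:lift} applies with $W=1/S$.

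\emph{Observable.} Take $p=2$ and $S=\sum_jc_j\in[1,\cosh2a]$. Put $v_\pm=(\gamma,\pm\delta/S)^{\top}$ and
\[
\mu_\pm=v_\pm v_\pm^\top\,[0]+\sum_j\frac{c_j}{S}
\begin{pmatrix}\delta^2&\mp(-1)^j\gamma\delta\\ \mp(-1)^j\gamma\delta&1-\delta^2/S^2\end{pmatrix}[x_j].
\]
The matrices are positive semidefinite because $1-\delta^2/S^2\ge\gamma^2$, and the total mass is $I$. The atom at $0$ has rank one, and all other atoms are at least $\Delta$. Hence $H_\pm$ has a unique ground state, gap at least $\Delta$, and
\[
\psi_\pm=\gamma\ket{0^n}\pm\frac\delta S\ket{0^{n-1}1}+(\text{a vector in }\mathcal E).
\]
The operator $O=\sigma^x_n$ exchanges the first two basis vectors, and it maps $\mathcal E$ to a subspace orthogonal to them and to $\mathcal E$. Thus $\langle\psi_\pm|O|\psi_\pm\rangle=\pm2\gamma\delta/S$. By \eqref{eq:small},
\[
\frac{2\gamma\delta}{S}>\frac{2\delta}{\cosh(\xi s)\cosh((1-\xi)s)}\ge\frac{2\delta}{\cosh s}=\varepsilon .
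\]
Lemma~\ref{lem:lift} applies with $W=(2\gamma\delta/S)\sigma^x$, whose norm is at most one.

\emph{Conclusion.} In both problems the two correct answers are independent of $V$ and differ by more than $2\varepsilon$. An estimate with error at most $\varepsilon$ therefore identifies the sign.

Take $\eta=e^{-(1-2\xi)L}$ and $N\le e^{(1-3\xi)L}$. Then $T\sqrt{N\eta}\le C_\xi Le^{-\xi L/2}$, which is arbitrarily small for large $C$. We have $R\le4T+1$ and $Q\le2^{n/C}+N$. The dimension condition of Lemma~\ref{lem:lift} thus follows from $n\ge CX$, or from $n\ge CY$.

The distinguishing advantage is at most $1/5$, so the sign is identified with probability at most $3/5$. Finally, $(1-3\xi)L$ equals $(\pi/8-O(\xi))X$ for the energy and $(\pi/16-O(\xi))Y$ for the observable. This proves Theorem~\ref{thm:train}. Since $3/5<2/3$, it also proves the lower bounds in Theorems~\ref{thm:energy} and~\ref{thm:obs}. \qed

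\end{document}
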